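# Fair Representation in Submodular Subset Selection without Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Submodular Maximization with Fair Representation* (SMFR) asks for the trade-offs between a submodular utility function and $d$ submodular representativeness functions on $n$ items, under a knapsack or matroid constraint. The algorithm of Fazzone, Wang, and Bonchi approximates the Pareto frontier but exceeds the constraint by a factor $O(\log(d/\varepsilon))$. Earlier algorithms that respect such constraints take time $n^{\Omega(d)}$. We compute a $(1/2-\varepsilon)$-approximate frontier of *feasible* solutions in time $d^{O(d)}n^{O(1)}$ for fixed $\varepsilon$. This is polynomial for $d=O(\log n/\log\log n)$, and for matroids no positive ratio is possible in polynomial time beyond that range. With a larger dependence on $d$, we raise the ratio to $0.552$. We also show that the ratio $1-1/e-\varepsilon$, known for constant $d$, is W[1]-hard to attain when $d$ is the parameter, even under a cardinality constraint.

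## 1 Introduction

Subset selection tasks such as advertising, recommendation, and summarization are commonly modeled as submodular maximization subject to a knapsack constraint (SMK) or a matroid constraint (SMM). When the selected set must serve several groups, each group contributes an objective of its own.

Formally, let $V$ be a set of $n$ items and let $f,g_1,\dots,g_d:2^V\to\mathbb R_{\ge0}$ be normalized, monotone, and submodular. The family $\mathcal I$ of feasible sets is either $\{S:c(S)\le k\}$, for additive costs $c$ and a budget $k$, or the family of independent sets of a matroid. The functions and the matroid are given by oracles. We write $g_0=f$, $\mathtt{OPT}_i=\max_{S\in\mathcal I}g_i(S)$, and $h(X\mid S)=h(S\cup X)-h(S)$. A set $S$ is *$(\alpha,\beta)$-approximate* if $f(S)\ge\alpha\mathtt{OPT}_0$ and $g_i(S)\ge\beta\mathtt{OPT}_i$ for all $i\ge1$. SMFR asks for the Pareto frontier of the pairs $(\alpha,\beta)$ attained by feasible sets.

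Fazzone et al. (2024) introduced SMFR and proved the following. Given a $\delta$-approximation for SMK or SMM, one can compute $O(1/\varepsilon)$ sets that include a $(\delta\alpha-\varepsilon,\delta\beta-\varepsilon)$-approximate one for every attainable pair $(\alpha,\beta)$. These sets need not be feasible.

**Example 1.** *With four groups and $\varepsilon=0.1$, their guarantee allows a solution to cost $5.6k$, or to be the union of seven independent sets.*

Feasible solutions with ratio $1-1/e-\varepsilon$ are known for constant $d$ (Chekuri et al., 2010; Mizrachi et al., 2019). Those algorithms enumerate items for each objective, which puts $d$ in the exponent of $n$.

**Our Contributions.** We remove the violation while keeping $d$ out of the exponent of $n$. The algorithms handle arbitrary monotone submodular functions under either constraint.

- **Main result (Theorem 3).** In time $(d/\varepsilon)^{O(d/\varepsilon^3)}n^{O(1)}$, we find feasible sets that include an $(\alpha/2-\varepsilon,\beta/2-\varepsilon)$-approximate one for every attainable pair. For matroids, any positive ratio requires time $d^{\Omega(d)}$ (Theorem 1).
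- **The best fixed-parameter ratio lies strictly between $1/2$ and $1-1/e$.** Ratio $0.552$ is achievable in time $F(d)n^{O(1)}$ (Theorem 4). Ratio $1-1/e-1/5000$ is W[1]-hard (Theorem 2).
- **Arbitrary $d$ (Theorem 5).** In polynomial time, we improve the guarantee of Fazzone et al. to $(\alpha-\varepsilon,\delta\beta-\varepsilon)$, with violation $\ln(1+d\log\log n/\log n)+O(\log(1/\varepsilon))$.

The frontiers in Theorems 3 and 4 have $O(1/\varepsilon)^{d+1}$ members and approximate all $d+1$ objectives separately. They can be cut to $O(1/\varepsilon)$ members at the price of a factor $\delta$ in $\beta$. For constant $d$, the earlier ratio $1-1/e-\varepsilon$ remains better than ours.

**Paper Organization.** Section 2 discusses earlier work. Section 3 gives the lower bounds, Section 4 the algorithms, and Section 5 open questions. All proofs are in Appendix A.

## 2 Related Work

**Monotone Submodular Maximization with Knapsack or Matroid Constraints.** The greedy algorithm achieves $1/2$ for SMM (Fisher et al., 1978), and our main algorithm maintains its exchange invariant for all objectives at once. Ratio $1-1/e$ is achievable for SMK (Sviridenko, 2004) and, in expectation, for SMM (Călinescu et al., 2011). It is optimal unless P = NP (Feige, 1998).

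Ene & Nguyen (2019) guess marginal values instead of items and take the cheapest matching item. Huang & Ward (2023) and Inamdar (2027) branch over small representative sets in oracle matroids. We use both ideas. The fixed-parameter algorithms of Nematollahi et al. (2025) and Inamdar (2027) treat one objective, with the rank or solution size as the parameter. Here both are unrestricted.

**Multi-objective Submodular Maximization.** Krause et al. (2008) showed that no positive ratio is possible for unrestricted $d$ unless P = NP. They, Anari et al. (2019), and Fazzone et al. (2024) therefore allow a logarithmic violation.

The closest work on feasible solutions is that of Chekuri et al. (2010), for a matroid and constant $d$. We use their continuous greedy algorithm and swap rounding for items of small marginal value. Mizrachi et al. (2019) treat packing constraints and Bajpai et al. (2025) treat minimum-cost covering, again for constant $d$. Udwani (2018) and Spaeh & Miyauchi (2025) approach $1-1/e$ for growing $d$, but need a cardinality constraint whose bound is large compared with $d$. Like Udwani, we balance objectives by multiplicative weights.

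## 3 Hardness of SMFR

We first bound the number of groups that any algorithm can handle. The proof hides a basis in a paving matroid. It is a direct adaptation of the technique of Jensen & Korte (1982) and Doron-Arad et al. (2024).

**Theorem 1.** *Let $q\ge2$, $d\ge2q$, and $n\ge q^2$. Suppose that, on every matroid instance with a feasible $(1,1)$-approximate solution, an algorithm outputs with probability at least $2/3$ a family containing a feasible set on which every $g_i$ is positive. Then its worst-case running time is $\Omega(q!)$. In particular, it is not polynomial when $d=\omega(\log n/\log\log n)$.*

We next bound the ratio. The key is a submodular function that detects the *order* in which a set visits the rows of an arbitrarily tall grid. We obtain it by placing a signed measure on the partition system of Feige (1998). Let $\rho_0=1-1/e-1/5000$.

**Lemma 1.** *There is a constant $p$ such that, for every $N$, some normalized monotone submodular function $\phi:2^{[p]\times[N]}\to[0,1]$, computable in time polynomial in $N$, satisfies:*

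1. *$\phi([p]\times\{t\})=1$ for every $t$;*
2. *$\phi(\{(1,t_1),\dots,(p,t_p)\})<\rho_0$ whenever $t_1<\dots<t_p$.*

**Theorem 2.** *For explicitly given objectives with values in $[0,1]$ and a cardinality constraint, it is W[1]-hard, with parameter $d$, to distinguish the following cases:*

- *some feasible set gives every objective the value $1$;*
- *every feasible set leaves some $g_i$ below $\rho_0$.*

*Proofs.* See Appendices A.1–A.3. ∎

Thus ratio $\rho_0$ is unattainable in time $F(d)n^{O(1)}$ for computable $F$, unless W[1] has randomized fixed-parameter algorithms. By padding with worthless items, it is then also unattainable in polynomial time for $d\le D(n)$, for every computable, nondecreasing, unbounded $D$.

## 4 The SMFR-Exchange Framework

As in Fazzone et al. (2024), we reduce the frontier to problems with prescribed targets.

**Definition 1.** Targets $v_0,\dots,v_d\ge0$ are *attainable* if some $O\in\mathcal I$ has $g_i(O)\ge v_i$ for all $i$. A *$\rho$-solver*, given attainable targets, returns with probability at least $1/2$ a set $S\in\mathcal I$ with $g_i(S)\ge\rho v_i$ for all $i$.

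Success can be checked, so repetition increases its probability. Discard the zero targets and replace each remaining objective by $\min\{1,g_i/v_i\}$. This gives $m\le d+1$ normalized monotone submodular functions $h_1,\dots,h_m$ with values in $[0,1]$ and $h_i(O)=1$.

Fix an accuracy $\gamma\in(0,1/100]$ and put
$$\kappa=1-1/e,\qquad \tau=\frac{\gamma^2}{8\ln(4m)}.$$
An item $v$ is *light* for $S$ if $h_i(v\mid S)\le\tau$ for all $i$, and *heavy* otherwise.

Our first tool replaces an unknown item by a member of a short list. For $C\subseteq V$ and an integer $L$, define $\mathrm{List}(C,L)$ as follows. Under a knapsack constraint, it contains one cheapest item of $C$. Under a matroid constraint, it is an independent subset of $C$ of size $\min\{L,\operatorname{rank}C\}$. Throughout, ties are broken by a fixed order on the items.

**Lemma 2.** *Let $I\in\mathcal I$, $o\in I\cap C$, and $Z\subseteq I-o$ with $|Z|<L$. There are $a\in\mathrm{List}(C,L)$ and $I'\in\mathcal I$ such that $Z+a\subseteq I'\subseteq I-o+a$ and*
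$$h_i(I')\ge h_i(I-o+a)-\frac{m}{L-|Z|}\qquad\text{for all }i.$$

Our second tool completes a solution with light items.

**Lemma 3.** *Let $S\in\mathcal I$ and $y_1,\dots,y_m\ge0$ be given. Suppose that some set $R$ of items light for $S$ satisfies $S\cup R\in\mathcal I$ and $h_i(R\mid S)\ge y_i$ for all $i$. In time $\operatorname{poly}(n,m,1/\gamma)$, with probability at least $1/2$, one can find $X$ with $S\cup X\in\mathcal I$ and $h_i(X\mid S)\ge\kappa y_i-3\gamma$ for all $i$.*

*Proofs.* See Appendices A.4 and A.5. ∎

It remains to replace the heavy items of $O$. Guessing all their marginal values would take about $m^2$ bits. We instead guess only the marginals that exceed a cap $\eta_i$, and balance the others using weights $w_i$. An objective that falls behind has its cap halved. This happens rarely enough that $O(m\log m)$ bits suffice for fixed $\gamma$.

The guesses form a *script*. For each step, the script specifies the caps, the weights, a set $B\subseteq[m]$, and thresholds $b_i>0$ for $i\in B$. Given the current solution $S$, these define the score
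$$\sigma(v)=\sum_{i\in B}b_i+\sum_{i\notin B}w_i\min\{\eta_i,h_i(v\mid S)\}.$$
The step selects an item $a$ by one of three rules.

- **Targeted step** ($B\ne\emptyset$). The script gives a number $s$ and the position of $a$ in $\mathrm{List}(C,L)$, where $C=\{v:\sigma(v)\ge s\text{ and }h_i(v\mid S)\ge b_i\text{ for all }i\in B\}$.
- **Plain matroid step** ($B=\emptyset$). The item $a\notin S$ maximizes $\sigma$ subject to $S+a\in\mathcal I$.
- **Plain knapsack step** ($B=\emptyset$). The script gives $s$, and $a$ is a cheapest heavy item with $\sigma(a)\ge s$.

The value $L=(m/\gamma)^{O(1)}$ and the encoding of scripts are fixed in Appendix A.6.

> **Algorithm 1: SMFR-Exchange**
>
> 1. For every script whose encoding has $O(m\gamma^{-3}\log(m/\gamma))$ bits:
>    - Start from $S=\emptyset$ and add the items selected by its steps. Abandon the script if a step is undefined or makes $S$ infeasible.
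>    - Complete $S$ by Lemma 3, with $y_i=\max\{0,1-2h_i(S)-15\gamma\}$.
> 2. Return the feasible result that maximizes $\min_i h_i$.

**Lemma 4.** *SMFR-Exchange is a $(1/2-11\gamma)$-solver with running time $(m/\gamma)^{O(m/\gamma^3)}n^{O(1)}$.*

The greedy bound $1/2$ is tight only if each replacement adds almost nothing to the rest of the solution being modified. To exclude this, we generate replacements in many rounds. A pigeonhole argument gives each chosen item three later counterparts with nearly the same contribution, and submodularity bounds the total of these contributions from below.

**Lemma 5.** *There is a $(1/2+\kappa/12-7\gamma)$-solver with running time $2^{2^{\operatorname{poly}(m/\gamma)}}n^{O(1)}$.*

*Proofs.* See Appendices A.6 and A.7. ∎

We can now state the guarantees for SMFR. Let $\varepsilon\in(0,1/2)$, and let $\delta\ge1/2$ be the ratio of a polynomial-time algorithm for SMK or SMM. Each algorithm below succeeds with probability at least $2/3$.

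**Theorem 3.** *Let $\rho=1/2$. For SMFR with a knapsack or matroid constraint, one can compute in time $(d/\varepsilon)^{O(d/\varepsilon^3)}n^{O(1)}$ families $\mathcal S'\subseteq\mathcal S$ with the following properties:*

1. *Every member of $\mathcal S$ is feasible, $|\mathcal S|=O(1/\varepsilon)^{d+1}$, and $|\mathcal S'|=O(1/\varepsilon)$.*
2. *For every $O\in\mathcal I$, some $S\in\mathcal S$ has $g_i(S)\ge\rho g_i(O)-\varepsilon\mathtt{OPT}_i$ for $i=0,\dots,d$. In particular, if $O$ is $(\alpha,\beta)$-approximate, then $S$ is $(\rho\alpha-\varepsilon,\rho\beta-\varepsilon)$-approximate.*
3. *For every attainable pair $(\alpha,\beta)$, some member of $\mathcal S'$ is $(\rho\alpha-\varepsilon,\rho\delta\beta-\varepsilon)$-approximate.*

**Theorem 4.** *Theorem 3 also holds with $\rho=(7-1/e)/12>0.552$ and running time $2^{2^{\operatorname{poly}(d/\varepsilon)}}n^{O(1)}$.*

**Theorem 5.** *Let $d_0=\lceil\log n/\log\log n\rceil$. For every $d$, one can compute in time $\operatorname{poly}(n,d,1/\varepsilon)$ a family of $O(1/\varepsilon)$ sets with the following properties:*

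1. *Each set is a union of at most $\ln(1+d/d_0)+O(\log(1/\varepsilon))$ feasible sets.*
2. *For every attainable pair $(\alpha,\beta)$, one of the sets is $(\alpha-\varepsilon,\delta\beta-\varepsilon)$-approximate.*

*Proofs.* See Appendix A.8. ∎

## 5 Conclusion and Future Work

Under a matroid constraint, a feasible constant-factor Pareto frontier can be computed in polynomial time for $d=O(\log n/\log\log n)$ and for no larger order of $d$. The algorithm also applies to knapsacks, where we have not shown this range to be optimal.

We have not determined the best fixed-parameter ratio, which lies between $0.552$ and $1-1/e-1/5000$ under the assumption of Section 3. It is also open whether $1/2$ can be exceeded in time $2^{\operatorname{poly}(d)}n^{O(1)}$. Our results are theoretical, and the dependence on $\varepsilon$ would have to improve for practical use.

## A Proofs of Lemmas and Theorems

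### A.1 Proof of Theorem 1

Take the cells of a $q\times q$ grid as items. For each row and each column, one objective equals $1$ if the set meets it and $0$ otherwise. Let $f=g_1$, and pad with worthless loops and repeated objectives to reach $n$ and $d$.

A *transversal* has exactly one cell in each row and column. For a transversal $\pi$, declare every set of at most $q$ cells independent, except the transversals other than $\pi$. To see that this is a matroid, it suffices to augment a $(q-1)$-set $X$ from an independent $q$-set $Y$. If $X\subset Y$, use $Y$. Otherwise $Y$ offers two extensions of $X$. They cannot both be transversals, since distinct transversals share at most $q-2$ cells.

The set $\pi$ is $(1,1)$-approximate, and it is the only feasible set on which all objectives are positive. Fix the algorithm's random bits and run it for $t$ steps, answering that every transversal is dependent. It queries or outputs at most $t$ transversals. For every other $\pi$, the true run is identical and does not succeed within $t$ steps. For uniform $\pi$, the success probability is therefore at most $t/q!$.

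For the last assertion, take $q=\min\{\lfloor d/2\rfloor,\lfloor\sqrt n\rfloor\}$. ∎

### A.2 Proof of Lemma 1

**Construction.** For $j,j'\in[p]$, set $K(j,j)=0$ and
$$K(j,j')=1-\tfrac2p\big((j'-j)\bmod p\big)\qquad(j\ne j').$$
Then $|K|\le1$, all row and column sums of $K$ vanish, and
$$\sum_{j<j'}K(j,j')=\sum_{s=1}^{p-1}(p-s)\Big(1-\frac{2s}p\Big)=\frac{(p-1)(p-2)}6.\tag{1}$$
Let $J_1,\dots,J_N$ be independent and uniform on $[p]$, and put
$$\Psi=1+\frac1{200}\sum_{t<t'}K(J_t,J_{t'}),\qquad\theta=\frac1{1000}.$$
For $S\subseteq[p]\times[N]$, let $S_t=\{j:(j,t)\in S\}$ and $x_t=|S_t|/p$. Define
$$\psi(S)=1+\theta-\mathbb E\Big[\Psi\prod_t\mathbf 1[J_t\notin S_t]\Big]-\theta\prod_t(1-x_t/2).$$
Since $\mathbb E\Psi=1$, we have $\psi(\emptyset)=0$. Expanding $\Psi$ evaluates $\psi$ in polynomial time. We take $\phi=\min\{1,\psi/(1+\theta/2)\}$. Truncation preserves monotonicity and submodularity, so it suffices to prove these properties for $\psi$.

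**Monotonicity and submodularity.** Let $T$ consist of one or two rows. Choose $j_t\notin S_t$ for each $t\in T$. Let $\mathcal E$ be the event that $J_t=j_t$ for $t\in T$ and $J_t\notin S_t$ for $t\notin T$. Consider
$$\Delta=\mathbb E[\Psi\mathbf 1_{\mathcal E}]+\frac{\theta}{(2p)^{|T|}}\prod_{t\notin T}(1-x_t/2).$$
For $|T|=1$, this is the marginal value of the item $(j_t,t)$, and it is unaffected by other items of the same row. For $|T|=2$, it is the decrease in one item's marginal value when the other is added. So it suffices to prove $\Delta\ge0$. This is clear if $\Pr[\mathcal E]=0$, so assume $x_t<1$ for all $t\notin T$.

Put $b_t=1$ for $t\in T$ and $b_t=\min\{1,x_t/(1-x_t)\}$ otherwise, and let $\ell=\sum_{t\notin T}b_t$. Given $\mathcal E$, the $J_t$ remain independent. For $t\notin T$, the conditional law of $J_t$ differs by a constant vector from $-\mathbf 1_{S_t}/(p(1-x_t))$, whose $\ell_1$-norm is $x_t/(1-x_t)$. The law itself has norm $1$. Since $K$ annihilates constant vectors on both sides,
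$$\big|\mathbb E[K(J_t,J_{t'})\mid\mathcal E]\big|\le b_tb_{t'},\qquad\text{and hence}\qquad\mathbb E[\Psi\mid\mathcal E]\ge1-\frac{(2+\ell)^2}{400}.$$
For $t\notin T$, we also have $(1-x_t/2)/(1-x_t)\ge1+b_t/2\ge(3/2)^{b_t}$. Dividing $\Delta$ by $\Pr[\mathcal E]=p^{-|T|}\prod_{t\notin T}(1-x_t)$ gives
$$\frac{\Delta}{\Pr[\mathcal E]}\ge1-\frac{(2+\ell)^2}{400}+\frac{(3/2)^\ell}{4000}.$$
This is positive for $\ell\le18$. For $\ell=18+y$ with $y>0$, the first two terms sum to $-y/10-y^2/400$. The third is at least $0.36(0.4y+0.08y^2)$, because $(3/2)^{18}>1440$ and $\ln(3/2)>0.4$. Hence $\Delta\ge0$.

**Values.** A full row has $\psi=1+\theta/2$, which proves property 1.

For the set $A$ in property 2, condition on $J_{t_j}\ne j$ for all $j$. The expectation of $K(J_{t_j},J_{t_{j'}})$ becomes $K(j,j')/(p-1)^2$, and terms involving any other row have expectation zero. By (1),
$$\psi(A)=1+\theta-\Big(1-\frac1p\Big)^p\Big(1+\frac{p-2}{1200(p-1)}\Big)-\theta\Big(1-\frac1{2p}\Big)^p.$$
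This does not depend on $N$. As $p\to\infty$,
$$\phi(A)\to\frac{1-e^{-1}(1+1/1200)+\theta(1-e^{-1/2})}{1+\theta/2}=0.63189\ldots$$
Since $\rho_0=0.63192\ldots$, a sufficiently large constant $p$ gives property 2. ∎

### A.3 Proof of Theorem 2

We use the following theorem of Guruswami et al. (2024). For every constant $r$, given a binary constraint satisfaction instance parameterized by its number of variables, it is W[1]-hard to distinguish these cases:

- the instance is satisfiable;
- one cannot assign a list of at most $r$ values to each variable so that every constraint has a satisfying pair in its two lists.

Take $r=p$ from Lemma 1. Let the instance have $q$ variables with domains contained in $[N]$. Merging constraints on the same pair of variables preserves both cases, so assume there is at most one per pair.

Create an item $(e,\omega)$ for each constraint $e$ and each assignment $\omega$ of its two variables that satisfies it. The cardinality bound is the number of constraints. There are two kinds of objectives.

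- For each constraint $e$, take the indicator that $S$ contains an item of $e$.
- For each variable $x$ and each sequence $e_1,\dots,e_p$ of distinct constraints involving $x$, take
$$S\mapsto\phi\big(\{(j,\omega(x)):j\in[p],\ (e_j,\omega)\in S\}\big).$$

Composition with a map on items preserves monotonicity and submodularity. There are $d\le q^2+q^{p+1}$ objectives, and we let $f=g_1$.

A satisfying assignment selects one item per constraint. By property 1, every objective then equals $1$.

Conversely, suppose a feasible $S$ gives every objective at least $\rho_0$. It contains exactly one item per constraint. For each variable, list the values that these items assign to it. The lists satisfy every constraint. If a list had $p$ values $t_1<\dots<t_p$, they would come from distinct constraints $e_1,\dots,e_p$. The objective for that sequence would then be below $\rho_0$ by property 2. So every list has fewer than $p$ values, and the instance is not in the second case. ∎

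### A.4 Proof of Lemma 2

Put $J=I-o$ and $P=\mathrm{List}(C,L)$. If $J+a$ is feasible for some $a\in P$, take $I'=J+a$. This always applies to a knapsack.

Otherwise, $P$ is disjoint from $J$ and lies in its span. Since $o$ is outside that span, $P$ does not span $C$, so $|P|=L$. Extend $Z$ by $L-|Z|$ items of $P$, and then by items of $J$, to a basis $J'$ of the span of $J$.

By the exchange theorem of Brualdi (1969), there is a bijection $\pi:J'\setminus J\to J\setminus J'$ such that each $J-\pi(a)+a$ is independent. The $L-|Z|$ items $\pi(a)$ lie outside $Z$. Submodularity gives
$$\sum_a\sum_i h_i\big(\pi(a)\mid J-\pi(a)\big)\le\sum_ih_i(J)\le m.$$
Choose $a$ whose inner sum is at most $m/(L-|Z|)$, and put $I'=J-\pi(a)+a$. The claim follows from $h_i(J+a)-h_i(I')\le h_i(\pi(a)\mid J-\pi(a))$. ∎

### A.5 Proof of Lemma 3

We use two results of Chekuri et al. (2010).

- **Continuous greedy (Section 7).** Let $H_1,\dots,H_m$ be the multilinear extensions of monotone submodular functions with values in $[0,1]$, and let $P$ be a matroid or knapsack polytope. If some point of $P$ has $H_i\ge y_i$ for all $i$, one can find $x\in P$ with $H_i(x)\ge\kappa y_i-\gamma$ for all $i$, with probability at least $3/4$. Each iteration solves a linear program over $P$ with $m$ additional inequalities, so the time is polynomial in $n,m,1/\gamma$.
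- **Swap rounding (Theorem 1.4).** A point $x$ of a matroid polytope can be rounded in polynomial time to an independent set $X$ with the following property. For each monotone submodular $h$ with marginals in $[0,1]$ and multilinear extension $H$, and each $t>0$, we have $\Pr[h(X)\le(1-t)H(x)]\le e^{-H(x)t^2/8}$.

Apply continuous greedy to the functions $h_i(\cdot\mid S)$ on the light items outside $S$. Use the matroid contracted by $S$, or the remaining budget $k-c(S)$.

For a matroid, apply swap rounding to $x$. Scale the functions by $1/\tau$ and use $H_i(x)\le1$. The probability that $h_i(X\mid S)<H_i(x)-\gamma$ is then at most $e^{-\gamma^2/(8\tau)}=1/(4m)$. A union bound finishes this case.

For a knapsack, number the items by nonincreasing cost. The constraints
$$|X\cap[j]|\le\lceil x_1+\dots+x_j\rceil\qquad\text{for all }j$$
define a laminar matroid whose polytope contains $x$. Round in this matroid, with the same tail bound, and delete the first item of $X$ if there is one. Each objective loses at most $\tau\le\gamma$. Now $|X\cap[j]|\le x_1+\dots+x_j$ for every $j$. Summation by parts gives $c(X)\le\sum_jc(j)x_j\le k-c(S)$. ∎

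### A.6 Proof of Lemma 4

Using $O$, we construct one successful script and show that its encoding is short. Put $u=1+\gamma$ and $\chi=u^{-5}$.

**State.** We maintain a feasible set $I\supseteq S$, initially $O$, and numbers $\lambda_i\ge1$, initially $\gamma^{-2}$. The *level* $\ell_i$ is the largest integer $\ell$ such that $\lambda_i$ has so far reached $8^\ell\gamma^{-2}$. The cap is $\eta_i=\gamma^22^{-\ell_i}$, so caps never increase.

Initially, and whenever $w_i/\lambda_i$ leaves $[u^{-2},u^2]$, we *reset* $w_i$ to the largest integer power of $u$ not exceeding $\lambda_i$. In particular, $w_i\ge1$.

**Steps.** Stop when all items of $I\setminus S$ are light for $S$. Otherwise use the first applicable case below. In each case, $q_i=h_i(o\mid S)$ refers to the item $o$ being replaced.

1. Some $o\in I\setminus S$ has $B=\{i:q_i>\eta_i\}\ne\emptyset$. Make a targeted step. Obtain $b_i$ and then $s$ by rounding $q_i$ and $\sigma(o)$ down to powers of $u$. Then $o\in C$, and Lemma 2 with $Z=S$ supplies $a$ and the new set $I'$.
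2. The constraint is a matroid. Make a plain step, selecting $a$. If $I+a$ is independent, put $I'=I+a$ and all $q_i=0$. Otherwise its circuit contains some $o\in I\setminus S$, and we put $I'=I-o+a$. Since $S+o$ is independent, $\sigma(o)\le\sigma(a)$.
3. The constraint is a knapsack. Let $o$ be a heavy item of $I\setminus S$ with maximum score. Make a plain step with $s$ equal to $\sigma(o)$ rounded down to a power of $u$. Then $c(a)\le c(o)$, so $I'=I-o+a$ is feasible.

Write $p_i=h_i(a\mid S)$ and $\bar p_i=\min\{p_i,\eta_i\}$. In every case,
$$\eta_i<q_i\le up_i\quad(i\in B),\qquad q_i\le\eta_i\quad(i\notin B),\tag{2}$$
$$\sum_{i\notin B}w_iq_i\le u\sum_{i\notin B}w_i\bar p_i+\gamma\sum_{i\in B}p_i.\tag{3}$$
Inequality (3) is trivial if no item is replaced, and otherwise follows from $\sigma(o)\le u\sigma(a)$.

Replace $(S,I)$ by $(S+a,I')$. For $i\notin B$, update
$$\lambda_i\leftarrow\max\{1,(1+x_i)\lambda_i\},\qquad x_i=\frac{\gamma}{\eta_i}(\chi q_i-\bar p_i)\in[-\gamma,\gamma].$$
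Then update the levels, caps, and weights.

**Few caps become small.** The potential $\Phi=\sum_i\eta_i\lambda_i$ starts at $m$. By (3) and the bounds on $w_i/\lambda_i$,
$$\sum_{i\notin B}\lambda_i(\chi q_i-\bar p_i)\le\gamma\sum_{i\in B}p_i.$$
Taking the maximum with $1$ adds at most $\gamma\bar p_i/\eta_i$ to $\lambda_i$. Hence the update of the $\lambda_i$ raises $\Phi$ by at most $\gamma\sum_ip_i$. For each $i$, the gains $p_i$ sum to $h_i(S)\le1$. The total increase over all steps is therefore at most $\gamma m$.

When objective $i$ reaches a new level $\ell\ge1$, halving its cap lowers $\Phi$ by at least $4^\ell$. Since $\Phi\ge0$, we always have $\sum_{i:\ell_i\ge1}4^{\ell_i}\le2m$. Consequently,
$$\sum_i\frac1{\eta_i}\le\frac{3m}{\gamma^2},\qquad\lambda_i\le\frac{8(2m)^{3/2}}{\gamma^2}.\tag{4}$$

**Number of steps.** By (2), each occurrence of $i$ in $B$ raises $h_i(S)$ by at least $\eta_i/2$. By (4), the sizes of all the sets $B$ sum to at most $6m/\gamma^2$.

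A plain knapsack step adds a heavy item, so there are at most $m/\tau$ of them. In a plain matroid step, $I\setminus S$ contains a heavy item whose marginals are within the caps. Its score exceeds $\tau$, so $\sum_ip_i\ge\tau/\max_iw_i$.

Thus every initial segment of the construction has at most $N=(m/\gamma)^{O(1)}$ steps, where $N$ does not depend on $L$. Set $L=N+\lceil6m^2/\gamma^3\rceil$. Then Lemma 2 always applies, and its error terms sum to at most $\gamma$.

**Value.** Fix $i$, and let $Q_i$ be the sum of $q_i$ over all steps. Since $\ln(1+x)\ge x-\gamma|x|$ for $|x|\le\gamma$, the change of $\ln\lambda_i$ in one step satisfies
$$\frac{\eta_i}{\gamma}\,\Delta\ln\lambda_i\ge(1-\gamma)\chi q_i-up_i.$$
For $i\in B$, the left side is zero and the inequality follows from (2).

Over the steps that begin at one given level, the net increase of $\ln\lambda_i$ is at most $\ln(8u)<3$. Summing over levels gives
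$$(1-\gamma)\chi Q_i-uh_i(S)\le\sum_{\ell\ge0}3\gamma2^{-\ell}=6\gamma.$$
Since $(1-\gamma)\chi\ge1-6\gamma$ and $\gamma\le1/100$, it follows that
$$Q_i\le h_i(S)+14\gamma.\tag{5}$$

By submodularity, removing $o$ from $I$ loses at most $q_i$. At termination, therefore,
$$h_i(I)\ge1-Q_i-\gamma\ge1-h_i(S)-15\gamma.$$
The set $R=I\setminus S$ now meets the hypothesis of Lemma 3 for the targets in Algorithm 1. With probability at least $1/2$, every objective of the completed solution is at least
$$h_i(S)+y_i/2-3\gamma\ge1/2-11\gamma.$$

**Encoding.** Let $\eta_i$ now denote the final cap. By (5), the total variation of $\ln\lambda_i$ is at most $2\gamma(Q_i+1)/\eta_i\le5\gamma/\eta_i$. Between two resets it moves by at least $\ln u\ge\gamma/2$. By (4), there are $O(m/\gamma^2)$ resets in total.

There are thus $O(m/\gamma^2)$ *events*, counting resets, level changes, targeted steps, and entries of the sets $B$. Every $w_i$, $b_i$, and $s$ is a power of $u$ between $(m/\gamma)^{-O(1)}$ and $(m/\gamma)^{O(1)}$. It therefore has $G=O(\gamma^{-1}\log(m/\gamma))$ possible values. Each event, including its step number and any list position, takes $O(\log(m/\gamma))$ bits. We also record the total number of steps. Plain matroid steps need no further data.

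It remains to encode $s$ in plain knapsack steps. Between consecutive events, the weights and caps are fixed. Scores can then only decrease, and the set of heavy items in $I\setminus S$ can only shrink. So $s$ is nonincreasing along such a run. Starting from the largest possible value, write one bit for each decrement of its exponent and one for each step. All runs together take
$$O(Gm/\gamma^2+m/\tau)=O(m\gamma^{-3}\log(m/\gamma))$$
bits. Algorithm 1 therefore tries this script, and its running time is as claimed. ∎

### A.7 Proof of Lemma 5

**Separating heavy and light items.** Starting from $H=\emptyset$, repeatedly add an item of $O$ that is heavy for $H$. This ends with $H=\{o_1,\dots,o_p\}$, where $p\le m/\tau$. The algorithm guesses $p$, meaning that it tries all possibilities. If $p=0$, Lemma 3 with $S=\emptyset$ suffices, so assume $p\ge1$.

Replace $V$ by disjoint copies $V_0,\dots,V_p$. Copies of an item are parallel in the matroid, or have equal cost. Extend each $h_i$ by projection to $V$, and define
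$$\tilde h_i(X)=\min_{Y\subseteq X\cap V_0}\{h_i(X\setminus Y)+\tau|Y|\}.$$
This is the convolution of $h_i$ with the additive function of weight $\tau$ on $V_0$ and $1$ elsewhere. It is normalized, monotone, and submodular, and it can be evaluated in polynomial time by submodular minimization (see Lovász, 1983).

Under $\tilde h_i$, every item of $V_0$ has marginal value at most $\tau$. Place $o_j$ in $V_j$ and the rest of $O$ in $V_0$. Removing $Y\subseteq O\setminus H$ lowers $h_i$ by at most $\tau|Y|$, so $\tilde h_i(O)=1$.

Feasible sets project to feasible sets, and $\tilde h_i\le h_i$. It is therefore enough to solve the new instance, and we drop the tildes.

**Algorithm.** Put
$$\xi=\gamma/p,\qquad L=p+\lceil m/\xi\rceil,\qquad M=3(1+\lfloor1/\xi\rfloor)^m+2.$$
Build a pool $W$, initially empty, in rounds $t=1,\dots,M^p$. At the start of a round, the *profile* of an item $v$ consists of the integers $\lfloor h_i(v\mid X)/\xi\rfloor$, for all $i$ and all $X\subseteq W$ with $|X|\le4p$.

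For each $j$, guess the profile of $o_j$. Let $C_j^t$ be the set of items of $V_j$ with that profile, and let $P_j^t=\mathrm{List}(C_j^t,L)$. Add these $p$ lists to $W$.

Finally, run Lemma 3 for every feasible $A\subseteq W$ of size $p$ and all targets $y_i\in\gamma\mathbb Z\cap[0,1]$. Over all guesses, return the feasible result maximizing $\min_ih_i$.

The pool has at most $pLM^p=2^{\operatorname{poly}(m/\gamma)}$ items. All guesses together take $2^{\operatorname{poly}(m/\gamma)}$ bits, which gives the running time. For the correct guesses,
$$h_i(o_j\mid X)\le h_i(v\mid X)+\xi\tag{6}$$
whenever $v\in P_j^t$ and $X$ consists of at most $4p$ items listed before round $t$.

**Choosing the replacements.** We construct feasible sets $I_0=O,I_1,\dots,I_p$. The set $I_j$ consists of $a_1,\dots,a_j,o_{j+1},\dots,o_p$ and items of $V_0$. Before step $j$, we hold an open interval of rounds $(t^*,t^*+M^{p-j+1})$, initially $(0,M^p)$.

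Consider the $M-1$ rounds $t=t^*+xM^{p-j}$ with $1\le x<M$. For each of them, apply Lemma 2 to $I_{j-1}$, $o_j$, $C_j^t$, and $Z=(I_{j-1}-o_j)\setminus V_0$. This gives an item $v^t\in P_j^t$. Color round $t$ by the vector
$$\big(\lfloor h_i(v^t\mid I_{j-1}-o_j)/\xi\rfloor\big)_{i\in[m]}.$$
By the choice of $M$, four rounds $t_0<t_1<t_2<t_3$ share a color. Put $a_j=v^{t_0}$ and $e_{j,x}=v^{t_x}$ for $x=1,2,3$. Let $I_j$ be the set that Lemma 2 supplies for $t_0$. Writing $I_j^+=I_{j-1}-o_j+a_j$, we have
$$I_j\subseteq I_j^+,\qquad h_i(I_j)\ge h_i(I_j^+)-\xi.\tag{7}$$

Continue with the interval $(t_0,t_0+M^{p-j})\subseteq(t_0,t_1)$. Because the intervals are nested, the rounds of the chosen items increase strictly in the order
$$a_1,\dots,a_p,\quad e_{p,1},e_{p,2},e_{p,3},\quad\dots,\quad e_{1,1},e_{1,2},e_{1,3}.\tag{8}$$

**Two inequalities.** Let $A=\{a_1,\dots,a_p\}$. Fix an objective $h=h_i$ and write
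$$\mu=h(A),\qquad\nu=h(I_p),\qquad z_j=h(a_j\mid I_{j-1}-o_j),\qquad z=\sum_jz_j.$$
By submodularity and (6), removing $o_j$ from $I_{j-1}$ loses at most $h(a_j\mid\{a_1,\dots,a_{j-1}\})+\xi$. Adding $a_j$ then gains $z_j$, and passing to $I_j$ loses at most $\xi$. Summing over $j$ gives
$$1-\nu\le\mu-z+2\gamma.\tag{9}$$

Next fix $s\in\{2,3\}$. Let $E_j=\{e_{j,1},\dots,e_{j,s}\}$ and $E_{>j}=\bigcup_{l>j}E_l$. Start from $I_p$. For $j=p,\dots,1$, add first $I_j^+$, then $E_j$, and then $o_j$. Before stage $j$, the current set contains $I_j\cup A\cup E_{>j}$. The three gains are bounded as follows.

- Adding $I_j^+$ gains at most $\xi$, by (7).
- The set now contains $I_{j-1}-o_j$. Since the colors agree, adding $E_j$ gains at most $s(z_j+\xi)$.
- By (6) and (8), for each $x\le s$ the gain from $o_j$ is at most
$$h\big(e_{j,x}\mid A\cup E_{>j}\cup\{e_{j,1},\dots,e_{j,x-1}\}\big)+\xi.$$
Averaging over $x$ bounds it by $\frac1s h(E_j\mid A\cup E_{>j})+\xi$.

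The final set contains $O$ and has value $1$. Since $h\le1$, the terms $h(E_j\mid A\cup E_{>j})$ sum to at most $1-\mu$. Hence
$$1-\nu\le sz+\frac{1-\mu}s+(s+2)\gamma.\tag{10}$$

**The ratio.** Add $s$ times (9) to (10) and divide by $s+1$. For both $s=2$ and $s=3$, this gives
$$1-\nu\le\frac5{12}+\frac{s-1}s\Big(\mu-\frac12\Big)+3\gamma.$$
The number $(1-\kappa)/\kappa=1/(e-1)$ lies between $1/2$ and $2/3$. Taking a convex combination, we may use it in place of $(s-1)/s$. Rearranging yields
$$(1-\kappa)\mu+\kappa\nu\ge\frac12+\frac\kappa{12}-3\gamma.$$

The items of $I_p\setminus A$ lie in $V_0$ and are light. One of the runs uses $A$ together with the values $h_i(I_p\mid A)$ rounded down to multiples of $\gamma$. By Lemma 3, with probability at least $1/2$, that run gives every objective at least
$$\mu+\kappa(\nu-\mu)-4\gamma\ge\frac12+\frac\kappa{12}-7\gamma.\qquad∎$$

### A.8 Proofs of Theorems 3–5

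**Theorems 3 and 4.** With $\gamma=\varepsilon/100$, Lemma 4 or Lemma 5 gives a $\rho'$-solver for $\rho'=\rho-\varepsilon/2$. Compute estimates $\mathtt{OPT}'_i\in[\delta\mathtt{OPT}_i,\mathtt{OPT}_i]$.

Run the solver on all targets $v_i=t_i\mathtt{OPT}'_i$ with $t_i\in\frac\varepsilon2\mathbb Z\cap[0,2]$. Repeat each call $O(d\log(1/\varepsilon))$ times, so that with probability at least $2/3$ all attainable target vectors are solved. Let $\mathcal S$ contain one successful output for each target vector that has one.

For $O\in\mathcal I$, round each $g_i(O)$ down to a target on the grid. This loses at most $\frac\varepsilon2\mathtt{OPT}_i$, because $g_i(O)\le2\mathtt{OPT}'_i$. The rounded targets are attainable, and their output satisfies property 2.

For each grid value $b\le1$, consider the members of $\mathcal S$ obtained with $t_1=\dots=t_d=b$. Put one with the largest value of $f$ into $\mathcal S'$, if any exists. Given an attainable pair $(\alpha,\beta)$, round $\beta$ down to a grid value $b$, and round $\alpha\mathtt{OPT}_0$ down to a grid target. The resulting targets are attainable. The set $S$ kept for $b$ therefore has
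$$f(S)\ge\rho'(\alpha-\varepsilon/2)\mathtt{OPT}_0,\qquad g_i(S)\ge\rho'\delta(\beta-\varepsilon/2)\mathtt{OPT}_i\quad(i\ge1).$$
This proves property 3. The size and time bounds follow from the size of the grid.

**Theorem 5.** Constructing $\mathcal S'$ needs only $O(\varepsilon^{-2})$ target vectors. It thus suffices to reach $h_i\ge1-\gamma$ for all $i$, in polynomial time and with the stated number of feasible sets. We first shrink the instance greedily, as Cygan et al. (2009) do for set cover.

Let $F=\sum_ih_i$ and $U=\emptyset$. For
$$\ell=\lceil\ln(1+10m/(\gamma d_0))\rceil$$
rounds, add to $U$ a feasible set that is a $\kappa$-approximation, in expectation, for $F(\cdot\mid U)$ (Sviridenko, 2004; Călinescu et al., 2011). Since $F(O\mid U)=m-F(U)$, we end with
$$\mathbb E[m-F(U)]\le me^{-\ell}\le\gamma d_0/10.$$
By Markov's inequality, with probability at least $9/10$, at most $d_0$ objectives remain below $1-\gamma$. Abort if there are more.

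For those objectives, $O$ attains the targets $1-h_i(U)$ for the functions $h_i(\cdot\mid U)$. Lemma 4 with accuracy $1/100$ is a $1/3$-solver for them, with running time $d_0^{O(d_0)}n^{O(1)}=n^{O(1)}$. Adding its output to $U$ multiplies each of their deficits by at most $2/3$.

Do this $\lceil\log_{3/2}(1/\gamma)\rceil$ times, repeating the calls so that all succeed with probability at least $9/10$. Every deficit is then at most $\gamma$, and $U$ is a union of at most $\ln(1+d/d_0)+O(\log(1/\varepsilon))$ feasible sets. ∎
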